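\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\ValC{\underline{\mathrm{Val}}_{\,C}}
\newcommand\ValR{\overline{\mathrm{Val}}_{R}}

\begin{document}

\title{A short proof of the min-max theorem for the game of\\ Cops and Robber on metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Mohar carried the game of Cops and Robber over from graphs to compact geodesic spaces. He proved a min-max theorem for it by taking approximate limits of optimal strategies in finite games. This note gives a direct proof of less than a page, whose only tool is Zorn's lemma. The proof uses neither compactness nor geodesics, and the step lengths need not decrease. It therefore gives the theorem for Mohar's turn-based game on every metric space and for every agility function.
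\end{abstract}

\section{Introduction}

Two classical models of pursuit are Rado's problem of the Lion and the Man, in which both run continuously in a disk \cite{Li86}, and the game of Cops and Robber, in which the players take turns on a graph \cite{NoWi83,Qui78,AiFr84}. In continuous time even the notion of a winner is delicate. Bollob\'as, Leader, and Walters \cite{BoLeWa12} found compact metric spaces on which the lion and the man both have winning strategies.

Mohar \cite{Mo21} proposed a game that lies between the two models. Its arena is a compact geodesic space, the players move in turns, and the robber decides in advance how long each step may be. The sequence of step lengths is called the \emph{agility}. The game has since been studied on surfaces \cite{Mo24} and on hyperbolic manifolds \cite{IrMoWe24}, and Georgakopoulos \cite{Ge23} has built spaces on which no finite number of cops can win.

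The basic fact about this game is the min-max theorem \cite[Theorem~12]{Mo21}. It says that the outcomes which the two players can guarantee are equal for each decreasing agility, and also when the choice of agility is left to the robber. The proof in \cite{Mo21}, which is the only one we know of in the literature, has several stages. It establishes continuity of the values of finite games, compares an agility with its subdivisions, and analyzes games in which an adversary perturbs the positions. It then extracts approximate limits of strategies on finer and finer nets.

The theorem is also related to the determinacy of open games, due to Gale and Stewart \cite{GaSt53}. Indeed, it is remarked in \cite[Section~2]{BoLeWa12} that Borel determinacy gives a value to a turn-based Lion and Man game. Those determinacy theorems allow a strategy to consult the whole history of the play, while the strategies of \cite{Mo21} see only the present position and the remaining agility. For reachability games it is known that such memoryless strategies suffice. The usual proof builds a transfinite sequence of winning regions, shows that it stabilizes, and lets the pursuer decrease an ordinal rank. See Zielonka \cite{Zi98}, and Nowakowski and Winkler \cite{NoWi83} for one cop on an infinite graph.

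In this note we prove the min-max theorem directly, with no approximations and no ranks. We fix a distance $a$ and take a maximal partial strategy of the cops that brings them within distance $a$ of the robber from wherever it is defined. Maximality then hands the robber his strategy: he keeps out of its domain. The argument works in every metric space and for every agility.

We claim no new principle of determinacy. The robber's rule of avoiding lost positions is that of Gale and Stewart. Zorn's lemma is applied to partial pursuit strategies, for another purpose, in \cite[Lemma~3]{BoLeWa12}, and to the best of our recollection maximal partial winning strategies are used for abstract games on graphs in Madore's lecture notes \cite{Ma}. Our point is that this one device replaces all the stages of the proof in \cite{Mo21}. No result from the works cited above is used below.

\section{Cops and Robber on a metric space}

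The definitions in this section are those of \cite{Mo21}, without the assumptions that we do not need.

\subsubsection*{How the game is played}

Let $(X,d)$ be a nonempty metric space and let $k\ge1$ be the number of cops. A \emph{position} is a pair $(r,c)$, where $r\in X$ is the location of the robber and $c=(c_1,\dots,c_k)\in X^k$ lists the locations of the cops. We write $d(r,c)=\min_i d(r,c_i)$. An \emph{agility} is a sequence $\tau=(\tau(n))_{n\ge1}$ of positive reals, and its \emph{shift} $\delta\tau$ is given by $\delta\tau(n)=\tau(n+1)$.

A nonempty set $\mathcal Y^0$ of initial positions and a nonempty set $\Sigma^0$ of agilities are given, and the robber begins by choosing $(r^0,c^0)\in\mathcal Y^0$ and $\tau\in\Sigma^0$. In the \emph{standard game} of \cite{Mo21}, the space $X$ is compact and geodesic, $\mathcal Y^0=X^{k+1}$, and $\Sigma^0$ consists of the agilities with infinite sum.

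A \emph{state} is a triple $(r,c,\sigma)$, made of a position and of an agility $\sigma$ that lists the lengths of the steps still to be played. The first state is $(r^0,c^0,\tau)$. A step from the state $(r,c,\sigma)$ has two parts.
\begin{itemize}
\item The robber makes a \emph{move}, which is a point $r'$ with $d(r,r')\le\sigma(1)$. The cops now face the triple $(r',c,\sigma)$, which we call a \emph{challenge}.
\item The cops give a \emph{reply} to this challenge, which is a tuple $c'\in X^k$ with $d(c_i,c_i')\le\sigma(1)$ for every $i$. The next state is $(r',c',\delta\sigma)$.
\end{itemize}
Either player is always allowed to stand still. If $(r^n,c^n)$ is the position after $n$ steps, then the \emph{value} of the play is
$$
   v=\inf_{n\ge0} d(r^n,c^n).
$$
In \cite{Mo21} a capture ends the game with value $0$. Playing on after a capture gives the same value, so we let every play be infinite.

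\subsubsection*{Strategies and guaranteed outcomes}

A \emph{strategy of the robber} is a function $s$ that assigns a move to each state, and a \emph{strategy of the cops} is a function $q$ that assigns a reply to each challenge. As in \cite{Mo21}, the choice of the initial position is counted as a part of $s$. Let $v_\tau(s,q)$ be the value of the play produced by $s$ and $q$ with agility $\tau$, and put
\begin{align*}
   \ValC(\tau)&=\sup_s\inf_q v_\tau(s,q), & \ValC&=\sup_{\tau\in\Sigma^0}\ValC(\tau),\\
   \ValR(\tau)&=\inf_q\sup_s v_\tau(s,q), & \ValR&=\sup_{\tau\in\Sigma^0}\ValR(\tau).
\end{align*}
These quantities lie in $[0,\infty]$. For all $s$ and $q$ we have $\inf_{q'}v_\tau(s,q')\le v_\tau(s,q)\le\sup_{s'}v_\tau(s',q)$, and hence
\begin{equation}\label{eq:easy}
   \ValC(\tau)\le\ValR(\tau).
\end{equation}

\section{Maximal plans}

Fix a real number $a\ge0$, and say that a state $(r,c,\sigma)$ is \emph{close} if $d(r,c)\le a$. Let $p$ be a function that assigns a reply to each challenge in some set $D(p)$. We call $p$ a \emph{plan} if it has the following property.
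\begin{description}
\item[(P)] Suppose that the cops face a challenge in $D(p)$ and from then on reply according to $p$. Then, however the robber moves, a close state arises after finitely many steps, and all challenges met before it belong to $D(p)$.
\end{description}
We order the plans by extension.

\begin{lemma}\label{lem:maximal}
There is a maximal plan.
\end{lemma}

\begin{proof}
The empty function is a plan. The union of a chain of plans is also a plan: each challenge in its domain lies in $D(p)$ for some member $p$ of the chain, and by (P) the play from that challenge is governed by $p$ alone until it reaches a close state. So Zorn's lemma applies.
\end{proof}

Fix a maximal plan $p$. We say that a state $(r,c,\sigma)$ is \emph{lost} (for the robber) if it is close, or if $(r',c,\sigma)\in D(p)$ for every move $r'$. All other states are \emph{free}.

\begin{lemma}\label{lem:dichotomy}
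There are strategies $q_a$ of the cops and $s_a$ of the robber with the following properties.

{\rm (a)} Every play that starts in a lost state, and in which the cops use $q_a$, contains a close state.

{\rm (b)} No play that starts in a free state, and in which the robber uses $s_a$, contains a close state.
\end{lemma}

\begin{proof}
(a) Let $q_a$ agree with $p$ on $D(p)$ and let the cops stand still elsewhere. A lost state is either close or followed by a challenge in $D(p)$, so the claim follows from (P).

(b) In each free state $(r,c,\sigma)$ there is a move $r'$ with $(r',c,\sigma)\notin D(p)$. Let $s_a$ choose such a move, and let the robber stand still in lost states. Suppose that some reply $c'$ to the challenge $(r',c,\sigma)$ leads to a lost state. Extend $p$ by the single assignment
$$
   (r',c,\sigma)\mapsto c'.
$$
Property (P) still holds for the old challenges, since a play from one of them stays in $D(p)$ until it reaches a close state. It also holds for the new challenge, since the lost state that follows it is either close or followed by an old challenge. The extension is thus a plan, contrary to the maximality of $p$.

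Hence, when the robber uses $s_a$, every free state is followed by a free state. As free states are not close, this proves (b).
\end{proof}

The min-max theorem follows at once.

\begin{theorem}\label{thm:minmax}
Consider the game with $k\ge1$ cops on any nonempty metric space, with any nonempty sets $\mathcal Y^0$ and $\Sigma^0$. Then $\ValC(\tau)=\ValR(\tau)$ for every agility $\tau$, and $\ValC=\ValR$.
\end{theorem}

\begin{proof}
If the first equality fails, then by (\ref{eq:easy}) there is a real number $a$ with $\ValC(\tau)<a<\ValR(\tau)$. Apply Lemma~\ref{lem:dichotomy} with this $a$. If the state $(r,c,\tau)$ is free for some $(r,c)\in\mathcal Y^0$, then the robber can start there and use $s_a$, so $\ValC(\tau)\ge a$. Otherwise all these states are lost, and $q_a$ shows that $\ValR(\tau)\le a$. Both cases contradict the choice of $a$. The second equality follows by taking the supremum over $\tau\in\Sigma^0$.
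\end{proof}

Applied to the standard game, Theorem~\ref{thm:minmax} gives both assertions of \cite[Theorem~12]{Mo21}. Taking $\mathcal Y^0$ to be a single position gives the version with a prescribed start. If $\tau$ is strictly decreasing, then the length of the current step determines the remaining agility. For such $\tau$, the equality $\ValC(\tau)=\ValR(\tau)$ therefore also holds for the strategies of \cite{Mo24}, which see only the position and that length.

The case $a=0$ of Lemma~\ref{lem:dichotomy} settles the corresponding question for capture: from every state, either the cops can force a capture or the robber can avoid it forever. On the other hand, our argument gives no bound on the number of steps that the cops need. The results of \cite{Mo21} on approximation by finite games thus keep their own interest, although the min-max theorem does not depend on them.

\end{document}
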